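# On Minimax Optimal Robust Estimation of Temporal Point Process Mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Collections of event streams typically mix several types of users with a few streams that follow no model. Consider $N$ streams of $L$ periods, drawn from a Poisson mixture except for a fraction $\eta$ of outliers. Zhang, Fang and Yu (2024) showed that a robust EM algorithm converges locally, for large $L$, with error $\sqrt{\log N/(NL)}+\sqrt{\eta/L}$. We prove that, with $H$ spline basis functions, the minimax error is of order
$$
\mathcal R=\min\Big\{1,\sqrt{\tfrac{H}{NL}}\Big\}+\min\Big\{\tfrac{\eta}{\sqrt L}\sqrt{1+\tfrac HL},\ \sqrt{\tfrac\eta L}\Big\}
$$
for all $N$, $L$ and $H$, and we attain it in polynomial time. No starting value is required, the classes may overlap heavily, and $\eta$ may be within any fixed margin of the optimal break-down point. For fixed $H$, a gradient iteration converges globally and linearly to the working-model parameter, with the optimal error $(N^{-1/2}+\eta)/\sqrt L$.

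## 1 Introduction

Television logs, listening histories and purchase records all consist of time-stamped events. Users often fall into a few groups, each with its own daily rhythm. The same databases also contain bots and logging failures, which can distort the estimated rhythms.

Model-based clustering describes such data by a mixture of temporal point processes, as in Xu and Zha (2017) and Yin et al. (2021). Zhang, Fang and Yu (2024), hereafter ZFY, allowed entire streams to be outliers. They combined a spline working model with Catoni's influence function. Their main result (Theorem 4 and Corollary 1 of the arXiv version) gives linear convergence to the working-model parameter $B_k^*$, with final error
$$
O_p\big(\sqrt{\log N/(NL)}+\sqrt{\eta/L}\big).\tag{1}
$$

Three issues remain. First, the result is local and requires large $L$, and the initialization is justified only for outliers that lie far from the inliers. Second, the dependence on the number $H$ of basis functions is not tracked. Third, (1) is described as nearly optimal by analogy with mean estimation under a variance bound. That analogy gives no lower bound for Poisson processes.

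This work resolves the three issues with a different algorithm. It makes the following contributions.

(a) We identify the minimax rate $\mathcal R$, with no logarithmic gap. The cost of outliers is $\eta/\sqrt L$ for $H\le L$, and it reaches the order $\sqrt{\eta/L}$ only when $H\gtrsim L/\eta$.

(b) We attain $\mathcal R$ in polynomial time for every $L\ge1$, even when individual streams cannot be classified reliably.

(c) In the possibly misspecified setting of ZFY, we replace local by global linear convergence, replace $\sqrt\eta$ by $\eta$, and remove $\log N$.

Section 2 gives the model and related work. Section 3 presents the algorithm, and Section 4 states its guarantees. Section 5 concludes. All proofs are in the supplementary part.

## 2 Preliminary

### 2.1 Data Format

Streams $S_1,\dots,S_N$ are observed over $L\ge1$ periods of length one, and times are read modulo one. There is an unknown, non-random partition $[N]=\mathcal I_1\cup\dots\cup\mathcal I_K\cup\mathcal O$, with $K\ge2$ known. Random labels are covered by conditioning. The inliers, indexed by $\mathcal I=\bigcup_k\mathcal I_k$, are independent. For $n\in\mathcal I_k$, $S_n$ is a Poisson process with intensity $L\lambda_k^*$. The outliers, indexed by $\mathcal O$, are arbitrary finite streams. We write
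$$
\pi_k=|\mathcal I_k|/N,\qquad \mathbb M_Af_n=N^{-1}\sum_{n\in A}f_n,\qquad \mathbb M=\mathbb M_{[N]},\qquad x^{\otimes2}=xx^\top .
$$

Let $\kappa_1,\dots,\kappa_H$, $H\ge4$, be the periodic cubic B-splines with equally spaced knots. They are nonnegative and sum to one, with $\int\kappa_h=1/H$ and $|\kappa_h'|\le H$. Their Gram matrix has eigenvalues in $[c/H,1/H]$ (Schumaker, 2007). Let $V_H$ be their span and $P_H$ the $L^2$ projection onto it. The symbol $\|\cdot\|$ denotes the Euclidean, operator or $L^2[0,1]$ norm. Sets of intensities are compared in the $L^2$ Hausdorff distance, written $\operatorname{dist}$.

### 2.2 Robustness

For a Gaussian mean in $\mathbb R^H$, the minimax rate under Huber contamination is $\sqrt{H/N}+\eta$ (Chen, Gao and Ren, 2018). Diakonikolas et al. (2018, 2023) achieve error $O(\eta)$ efficiently by filtering in many directions at once. The latter paper assumes identity covariance and loses polylogarithmic factors in the sample size. Our Step D adapts this filter.

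Cho, Luo and Gao (2025) study one binomial or Poisson parameter. Their binomial rate has an extra contamination term at small counts, which is a scalar counterpart of our term $\eta\sqrt H/L$. For a single distribution observed in untrusted batches of size $L$, the total variation cost is $\eta/\sqrt L$ (Qiao and Valiant, 2018). Jain and Orlitsky (2020) and Chen, Li and Moitra (2020) attain it efficiently up to $\sqrt{\log(1/\eta)}$. Birgé (2007) estimates Poisson intensities through robust tests, and Bahmani (2021) estimates means robustly through characteristic functions.

### 2.3 Clustering

Without outliers, $2K-1$ observations per group identify a $K$-component mixture (Rabani, Schulman and Swamy, 2014; Vandermeulen and Scott, 2015). Wei and Nguyen (2022) give parameter rates for grouped data. Our Step A uses this moment idea, in the form of Prony's method. Efficient robust algorithms are known for mixtures of two balanced binary product distributions (Diakonikolas et al., 2016) and for Gaussian mixtures (Liu and Moitra, 2021). These have polynomial sample complexity and do not yield the rate $\mathcal R$.

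## 3 Robust Clustering Algorithm

Below, $c$ and $C$ denote positive constants that depend only on $K$ and the fixed constants of Section 4. In particular, $\Omega$ bounds the intensities, $\pi_{low}$ is a lower bound on the $\pi_k$, and $\eta\le\pi_{low}-g_0$. The tuning constants are chosen in the proofs. If a step is undefined or infeasible, the output is arbitrary.

### 3.1 Counts Induced via Cubic Spline

Put $J=2K+1$ and $a=\Omega L/(JH)$. Independently, give every event $t$ a uniform *colour* in $\{0,\dots,2K\}$ and a *mark* that equals $h$ with probability $\kappa_h(t)$. Let $X_{nh}^{(j)}$ be the number of events of $S_n$ with colour $j$ and mark $h$, divided by $\sqrt a$. Define
$$
\mathcal B=[0,\sqrt a]^H,\qquad \mathcal U=\{v:\|v\|\le1,\ \|v\|_\infty\le\sqrt a\},
$$
$$
\chi_v(x)=\exp\Big(i\sum_h\sqrt a\,x_h\arcsin(v_h/\sqrt a)\Big),\qquad v\in\mathcal U .
$$
For $x\in\mathbb R^H$, let $\lambda[x]\in V_H$ solve $(L/J)\int\kappa_h\lambda[x]=\sqrt a\,x_h$ for all $h$. Write $\mathbb E_k$ for expectation in class $k$.

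**Proposition 1.** *For inliers, the variables $\sqrt aX^{(j)}_{nh}$ are independent and Poisson. In class $k$, each $X_n^{(j)}$ has a mean $\mu_k\in\mathcal B$ and covariance $\operatorname{diag}(\mu_k)/\sqrt a\preceq I$. Moreover, $\lambda[\mu_k]=P_H\lambda_k^*$, $\|\lambda[x]\|\asymp\|x\|/\sqrt L$, and*
$$
\mathbb E_k\chi_v(X)=r_k(v)e^{i\langle v,\mu_k\rangle},\qquad e^{-1}\le r_k(v)\le1.\tag{2}
$$

Thus a linear functional of the intensity is exactly the phase of the mean of a bounded statistic. Outliers move the average of such a statistic by only $O(\eta)$. We will use the abbreviations
$$
q=\sqrt{H/N},\quad s=\min(1,\sqrt a),\quad\alpha=\eta+q^2,\quad \xi=\eta+N^{-1/2},\quad\varepsilon=q+\min(\eta/s,\sqrt\eta).
$$

### 3.2 Clustering with Robust Estimation

The initialization of Section 3.3 supplies a set $\mathcal C\subset\mathcal B$ of at most $K$ centers and a direction $v_0\in\mathcal U$. Let $W_0=\operatorname{span}\mathcal C$, and let $P$ project onto $W_0^\perp$. We use two operations.

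*Filtering* starts from weights $w_n=1$. Given scores $g_n\ge0$, one round multiplies $w_n$ by $1-g_n/\max_{l:w_l>0}g_l$. There are at most $N$ rounds. In each round, the mass lost by a set $A$ is proportional to $\mathbb M_Aw_ng_n$.

*Trimming* a colour lets $c_n\in\mathcal C$ be nearest to $X_n$ and finds $w\in[0,1]^N$ with
$$
\mathbb M(1-w_n)\le2\alpha,\qquad \mathbb Mw_n(X_n-c_n)^{\otimes2}\preceq CI.\tag{3}
$$

**Step A (signed class weights).** For $0\le j<2K$, let $M_{nj}=\prod_{l=1}^j\chi_{v_0}(X_n^{(l)})$ and $\hat m_j=\mathbb MM_{nj}$. Solve
$$
\sum_{j<K}p_j\hat m_{l+j}=-\hat m_{l+K},\qquad 0\le l<K.
$$
Let $\hat z_1,\dots,\hat z_K$ be the roots of $z^K+\sum_{j<K}p_jz^j$. Let $\sum_{j<K}\ell_{kj}z^j$ be the polynomial equal to $\mathbf 1\{k=l\}$ at $\hat z_l$. Set
$$
\omega_{nk}=\operatorname{Re}\frac{\sum_{j<K}\ell_{kj}M_{nj}}{\sum_{j<K}\ell_{kj}\hat m_j}.
$$
These weights take the place of the posterior probabilities in EM. They may be negative, which lets overlapping classes cancel. Steps B–D use only colour $2K$.

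**Step B (linear functionals).** Put $\Phi_k(u)=\mathbb M\omega_{nk}\chi_u(X_n)$, $\theta=\max(s,\sqrt\eta)$ and $j_0=\lceil\sqrt{aH}\rceil$. Given $\|v\|\le1$, obtain $v'$ by zeroing the coordinates with $|v_h|>\sqrt a/\theta$. With the principal argument, define
$$
\psi_k(v)=\frac1\theta\sum_{j=1}^{j_0}\operatorname{Arg}\frac{\Phi_k(j\theta v'/j_0)}{\Phi_k((j-1)\theta v'/j_0)}.
$$

**Step C (pilot estimate).** Trim to obtain $w$, and take an orthonormal basis $(e_j)$ of $W_0$. Let $\tilde\mu_k$ be the projection onto $\mathcal B$ of
$$
\sum_j\psi_k(e_j)e_j+P\,\mathbb M\omega_{nk}w_nX_n .
$$

**Step D (fine-tuning).** Let $m=\lceil a\rceil+1$, $r=\lceil\log N\rceil$ and $\varrho=\eta+sq$. Throw the events counted by $X_{nh}$ independently and uniformly into $m$ boxes, and let $Z_{nh}$ count the occupied boxes. Put
$$
U_n=\frac{Z_n}{\sqrt m},\qquad \hat D=\mathbb M\operatorname{diag}\Big(\frac{Z_{nh}(m-Z_{nh})}{m(m-1)}\Big),\qquad F(x)=\sqrt m\,(1-e^{-\sqrt a\,x/m}),
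$$
where $F$ acts coordinatewise on vectors. Let $\Pi$ project onto the orthogonal complement of $F(\tilde\mu_1),\dots,F(\tilde\mu_K)$.

Restart from $w_n=1$. While $\Pi(\mathbb Mw_nU_n^{\otimes2}-\hat D)\Pi$ has at least $r$ eigenvalues above $C_2\varrho$, let $Q$ project onto its top $r$ eigenvectors and filter with $g_n=(\|QU_n\|^2-33r)_+$. At termination, let $W_2$ be spanned by the $F(\tilde\mu_k)$ and the eigenvectors above the threshold.

With $D_k=\operatorname{diag}F'(\tilde\mu_k)$, set
$$
b_k(v)=\langle v,F(\tilde\mu_k)\rangle+s\,\psi_k(D_kv/s)-\langle D_kv,\tilde\mu_k\rangle .
$$
Choose $x_k\in W_2$ to minimize $\max_v|\langle v,x_k\rangle-b_k(v)|$ over a $1/2$-net of the unit ball of $W_2$. Project $x_k+P_{W_2^\perp}\mathbb M\omega_{nk}w_nU_n$ onto $F(\mathcal B)$, and apply $F^{-1}$ to obtain $\hat\mu_k$.

> **Algorithm 1.**
> 1. Run Step I below. If $\alpha>c_0$, a small constant, return $\lambda[x]$ for $x\in\mathcal C$.
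> 2. Run Step II and Steps A–C. Unless $q^2<\eta<s^2$, return the $\lambda[\tilde\mu_k]$.
> 3. Run Step D and return the $\lambda[\hat\mu_k]$.

### 3.3 Initialization

Both steps use colour $0$. The first is a version of the SIFT filter of Diakonikolas et al. (2021).

**Step I (coarse centers).** Put $\sigma=C(1+q)$, $R=C\sigma$ and $r_0=\lceil40K/\pi_{low}\rceil$. Let $(d_j,u_j)$ be the eigenpairs of $A_w=\mathbb Mw_nX_n^{\otimes2}$, in decreasing order. While at least $r_0$ eigenvalues exceed $r_0\sigma^2$, filter with $g_n=\sum_{j\le r_0}\langle u_j,X_n\rangle^2/d_j$.

At termination, let $W$ be spanned by the eigenvectors above the threshold. Keep each point $P_WX_n$ that has at least $(\pi_{low}-g_0/3)N$ projected points within distance $2R$. Take a maximal subset of kept points with mutual distances above $6R$. Its projection onto $\mathcal B$ is $\mathcal C$.

**Step II (separating direction).** Trim, put $\hat d=\mathbb M[c_n+w_n(X_n-c_n)]$, and define
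$$
\mathcal D=\big\{\operatorname{diag}(\hat d+x+y)/\sqrt a:\ \|x\|\le C\sqrt\alpha,\ \|y\|_\infty\le\eta\sqrt a\big\}.
$$
For a small constant $\gamma$, find $w'\in[0,1]^N$, $D\in\mathcal D$ and $\Gamma\succeq0$ such that
$$
\mathbb M(1-w_n')\le\gamma^2,\quad\operatorname{tr}\Gamma\le C/\gamma,\quad P(\mathbb Mw_n'X_n^{\otimes2}-D)P\preceq4\gamma I+\Gamma.\tag{4}
$$
Let $W_1$ be spanned by $W_0$ and the eigenvectors of $\Gamma$ with eigenvalue above $\gamma$. Then $\dim W_1\le K+C/\gamma^2$.

Put $\|x\|_*=\max_{v\in\mathcal U}\langle v,x\rangle$. Take a $1/2$-net, of bounded size $m_0$, of the unit sphere of $(W_1,\|\cdot\|_*)$. Let $v_1,\dots,v_{m_0}\in\mathcal U$ attain the norms of the net points. Return $v_0=m_0^{-1}\sum_jt_jv_j$, with $t_j$ independent and uniform on $[0,1]$.

## 4 Theoretical results

The algorithm is given $\eta$ and the constants in the following assumptions.

**Assumption 1.** $\pi_k\ge\pi_{low}$ for all $k$, $|\mathcal O|\le\eta N$, and $\eta\le\pi_{low}-g_0$ for a constant $g_0>0$.

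This prevents the outliers from imitating a whole class. Theorem 2 shows that the threshold $\pi_{low}$ is exact.

**Assumption 2.** $0\le\lambda_k^*\le\Omega$ for all $k$.

The intensities may vanish and need not be splines.

**Assumption 3.** $\|P_H(\lambda_k^*-\lambda_l^*)\|\ge\Delta/\sqrt L$ for $k\ne l$, where $\Delta>0$ is any constant.

For small $\Delta$, two class laws may be within total variation $0.01$ of each other. By contrast, the fixed gap assumed by ZFY makes the classes almost disjoint when $L$ is large.

**Assumption 4.** The outliers are jointly independent of the inliers.

They may depend on one another and on the true parameters, and they may lie arbitrarily close to a class.

**Theorem 1.** *Under Assumptions 1–4, for each $\delta\in(0,1)$ there are $C,c_0>0$, depending only on $K,\pi_{low},g_0,\Omega,\Delta,\delta$, such that the following holds for all $N$, $L\ge1$ and $H\ge4$. With probability at least $1-\delta$, Algorithm 1 returns a set $\hat\Lambda$ of at most $K$ splines with*
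$$
\operatorname{dist}\big(\hat\Lambda,\{P_H\lambda_k^*\}_{k\le K}\big)\le C\mathcal R .
$$
*If $\eta+H/N\le c_0$, it returns $K$ splines, and $\max_k\|\hat\lambda_k-P_H\lambda_k^*\|\le C\mathcal R$ after relabelling. The running time is polynomial in $N$, $L$, $H$ and the number of events, with an absolute degree.*

Here we work in real arithmetic, and count eigenproblems and semidefinite programs as polynomial-time operations. The next result shows that no estimator does better, whatever its running time.

**Theorem 2.** *Fix $0<\tau<\Omega$ and $\Delta\le d:=(\Omega-\tau)/(4K)$. Suppose $K\lceil\pi_{low}N\rceil+\lfloor\eta N\rfloor\le N$. Consider instances with $\pi_k\ge\pi_{low}$, $|\mathcal O|\le\eta N$, $\lambda_k^*\in V_H$ and $\lambda_k^*\ge\tau$ that satisfy Assumptions 2–4. For every estimator, one such instance has*
$$
\mathbb P\big(\operatorname{dist}(\hat\Lambda,\{\lambda_k^*\})\ge c\mathcal R\big)\ge1/7 .
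$$
*If $\eta N\ge\lceil\pi_{low}N\rceil$, then $c\mathcal R$ can be replaced by $d/2$.*

The cost of outliers therefore has three regimes.

| Basis size | $H\le L$ | $L\le H\le L/\eta$ | $H\ge L/\eta$ |
|---|---|---|---|
| Optimal cost | $\eta/\sqrt L$ | $\eta\sqrt H/L$ | $\sqrt{\eta/L}$ |

Since the constants are free of $H$, we also obtain nonparametric rates.

**Corollary 1.** *Let $\nu\in\{1,2,3\}$. Restrict to periodic intensities with $\|(\lambda_k^*)^{(\nu)}\|\le1$, and drop $P_H$ from Assumption 3. Under Assumptions 1–4 and the numerical conditions of Theorem 2, the minimax rate for estimating $\{\lambda_k^*\}$ is*
$$
(NL)^{-\nu/(2\nu+1)}+\eta/\sqrt L+(\eta/L)^{2\nu/(2\nu+1)},
$$
*and it is attained in polynomial time.*

Finally, we return to the target of ZFY. Write $\lambda_b=\sum_hb_h\kappa_h$ and
$$
\mathcal L_k(b)=\int(\lambda_k^*\log\lambda_b-\lambda_b),\qquad B_k^*=\arg\max_{b\ge0}\mathcal L_k(b).
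$$

**Theorem 3.** *Fix $H$ and $\delta$. Suppose Assumption 1 holds, together with Assumptions 3–5 of ZFY:*
$$
\|B_k^*\|_1<\Omega_B,\qquad0<\tau\le\lambda_k^*\le\Omega,\qquad\mathcal L_k(B_l^*)<\mathcal L_k(B_k^*)-C_{gap}\quad(l\ne k).
$$
*The outlier streams may depend arbitrarily on the inliers. There are an explicit compact convex set $\Theta$, a step size $\mathrm{lr}$, a constant $\rho<1$ and gradient estimates $\hat G_k$, computable in polynomial time, with the following property. With probability at least $1-\delta$, after relabelling, the iteration*
$$
B_k^{(t+1)}=\operatorname{Proj}_\Theta\big(B_k^{(t)}+\mathrm{lr}\cdot\hat G_k(B_k^{(t)})\big)
$$
*satisfies, for all $k$, all $t$ and every starting point in $\Theta$,*
$$
\|B_k^{(t+1)}-B_k^*\|\le\rho\,\|B_k^{(t)}-B_k^*\|+C\,\frac{N^{-1/2}+\eta}{\sqrt L}.
$$
*The constants $\rho$ and $C$ do not depend on $N$, $L$ or $\eta$.*

The resulting error improves both terms of (1), and it matches Theorem 2 for fixed $H$. In particular, order $\sqrt N$ outliers can be tolerated without changing the outlier-free rate. In (1), outliers already dominate once their number exceeds $\log N$.

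## 5 Conclusion

We have determined the minimax rate for Poisson process mixtures with outlier streams and attained it in polynomial time. The method rests on exact phase identities, signed class weights and a bounded re-encoding of the counts.

Several questions remain. (i) Our constants are not optimized in $K$, $\Delta$ or $\delta$, and we have not tested the algorithm numerically. (ii) Theorem 1 uses a known bound $\eta$ and independent outliers. (iii) Unknown time shifts, unequal stream lengths and separations of smaller order than $L^{-1/2}$ are not treated.

## References

- Bahmani, S. (2021). Nearly optimal robust mean estimation via empirical characteristic function. *Bernoulli*.
- Birgé, L. (2007). Model selection for Poisson processes. arXiv:math/0609549.
- Chen, M., Gao, C. and Ren, Z. (2018). Robust covariance and scatter matrix estimation under Huber's contamination model. *Ann. Statist.*
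- Chen, S., Li, J. and Moitra, A. (2020). Learning structured distributions from untrusted batches: faster and simpler. arXiv:2002.10435.
- Cho, M., Luo, Y. and Gao, C. (2025). Robust confidence intervals for a binomial proportion: local optimality and adaptivity. arXiv:2509.05568.
- Depersin, J. and Lecué, G. (2022). Robust sub-Gaussian estimation of a mean vector in nearly linear time. *Ann. Statist.*
- Diakonikolas, I., Kamath, G., Kane, D., Li, J., Moitra, A. and Stewart, A. (2016). Robust estimators in high dimensions without the computational intractability. arXiv:1604.06443.
- Diakonikolas, I., Kamath, G., Kane, D., Li, J., Moitra, A. and Stewart, A. (2018). Robustly learning a Gaussian: getting optimal error, efficiently. *SODA*.
- Diakonikolas, I., Kane, D., Kongsgaard, D., Li, J. and Tian, K. (2021). List-decodable mean estimation in nearly-PCA time. arXiv:2011.09973.
- Diakonikolas, I., Kane, D. and Pensia, A. (2020). Outlier robust mean estimation with subgaussian rates via stability. *NeurIPS*.
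- Diakonikolas, I., Kane, D., Pensia, A. and Pittas, T. (2023). Near-optimal algorithms for Gaussians with Huber contamination: mean estimation and linear regression. arXiv:2312.01547.
- Jain, A. and Orlitsky, A. (2020). A general method for robust learning from batches. arXiv:2002.11099.
- Liu, A. and Moitra, A. (2021). Learning GMMs with nearly optimal robustness guarantees. arXiv:2104.09665.
- Qiao, M. and Valiant, G. (2018). Learning discrete distributions from untrusted batches. arXiv:1711.08113.
- Rabani, Y., Schulman, L. and Swamy, C. (2014). Learning mixtures of arbitrary distributions over large discrete domains. *ITCS*.
- Schumaker, L. (2007). *Spline Functions: Basic Theory*. Cambridge University Press.
- Vandermeulen, R. and Scott, C. (2015). On the identifiability of mixture models from grouped samples. arXiv:1502.06644.
- Wei, Y. and Nguyen, X. (2022). Convergence of de Finetti's mixing measure in latent structure models for observed exchangeable sequences. arXiv:2004.05542.
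- Xu, H. and Zha, H. (2017). A Dirichlet mixture model of Hawkes processes for event sequence clustering. *NeurIPS*.
- Yin, L., Xu, G., Sang, H. and Guan, Y. (2021). Row-clustering of a point process-valued matrix. *NeurIPS*.
- Zhang, Y., Fang, G. and Yu, W. (2024). On robust clustering of temporal point process. arXiv:2405.17828. Journal version: On robust clustering of event stream data, *Statistica Sinica*, doi:10.5705/ss.202024.0336.

---

# Supplementary

We write "w.h.p." for "with probability at least $1-\delta'$", where $\delta'>0$ is arbitrary and constants may depend on it. The number of such events depends only on $K$, so a union bound gives probability $1-\delta$. For $n\in\mathcal I_k$, put $\mu_{(n)}=\mu_k$ and $Y_n=X_n-\mu_k$. Let
$$
\bar\mu=\sum_k\pi_k\mu_k,\qquad\bar\Sigma=\operatorname{diag}(\bar\mu)/\sqrt a\preceq I .
$$

## A Proof of Proposition 1 and Supporting Results

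**Proof of Proposition 1.** By the marking theorem, the counts are independent Poisson variables with means $(L/J)\int\kappa_h\lambda_k^*\le a$. This gives the mean, the covariance and the formula for $\lambda[\mu_k]$. The Gram bounds give $\|\lambda[x]\|^2\asymp H(J/L)^2a\|x\|^2\asymp\|x\|^2/L$. With $u_h=v_h/\sqrt a$,
$$
\mathbb E_k\chi_v=\exp\sum_h\sqrt a\,\mu_{kh}\Big(iu_h+\sqrt{1-u_h^2}-1\Big).
$$
Now (2) follows from $0\le1-\sqrt{1-u^2}\le u^2$. ∎

**Lemma 1.** *Let $Y_n$, $n\in A\subset[N]$, be independent Hilbert space vectors with $\mathbb E\|Y_n\|^2\le H$. Let $\phi_n$ be fixed 1-Lipschitz functions. Then*
$$
\mathbb E\sup_{\|v\|\le t,\ |b|\le u}\big|\mathbb M_A\{\phi_n(\langle v,Y_n\rangle+b)-\mathbb E\phi_n(\langle v,Y_n\rangle+b)\}\big|\le4(tq+uN^{-1/2}).
$$

**Proof of Lemma 1.** We may assume $\phi_n(0)=0$. Let $\epsilon_n$ be independent signs. Symmetrization and the Ledoux–Talagrand contraction inequality bound the left side by $4t\,\mathbb E\|\mathbb M_A\epsilon_nY_n\|+4u\,\mathbb E|\mathbb M_A\epsilon_n|$. Taking second moments finishes the proof. ∎

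We always combine Lemma 1 with Markov's inequality. The next proof uses the duality and Gaussian rounding ideas of Depersin and Lecué (2022) and Diakonikolas, Kane and Pensia (2020).

**Lemma 2.** *Fix $\beta,\gamma\in(0,1]$. The following hold w.h.p.*

*(i) Some $w\in[0,1]^{\mathcal I}$ has $\mathbb M_{\mathcal I}(1-w_n)\le\beta$ and*
$$
\mathbb M_{\mathcal I}w_nY_n^{\otimes2}\preceq(1+\gamma)\bar\Sigma+C_\gamma(q/\sqrt\beta+q^2/\beta)I.
$$

*(ii) If $w\in[0,1]^{\mathcal I}$, $\mathbb M_{\mathcal I}(1-w_n)\le\beta$ and $\|v\|\le1$, then $\mathbb M_{\mathcal I}(1-w_n)|\langle v,Y_n\rangle|\le2\sqrt\beta+Cq$.*

**Proof of Lemma 2.** Let $\zeta$ be standard normal. Choose $b$ with $\mathbb E\min(\zeta^2,b^2)\ge1/(1+\gamma)$, and put $t=C'(\beta^{-1/2}+q/\beta)$. For $u\in\{t,bt\}$, Lemma 1 gives w.h.p.
$$
\mathbb M_{\mathcal I}\min(\langle v,Y_n\rangle^2,u^2)\le v^\top\bar\Sigma v+Cuq(1+\|v\|^2)\quad\text{for all }v.\tag{5}
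$$
Vectors outside the unit ball are covered because $\min(x^2y^2,u^2)\le x^2\min(y^2,u^2)$ for $x\ge1$.

Given $M\succeq0$ of trace one, set $w_n=\mathbf 1\{Y_n^\top MY_n\le t^2\}$ and average (5) over $v\sim N(0,M)$. The choice $u=t$ gives $ct^2\,\mathbb M_{\mathcal I}(1-w_n)\le1+2Ctq$. So the deleted mass is at most $\beta$ when $C'$ is large. The choice $u=bt$ gives
$$
\mathbb M_{\mathcal I}w_nY_n^\top MY_n\le(1+\gamma)\big(\operatorname{tr}(M\bar\Sigma)+2Cbtq\big).
$$
By the minimax theorem, one fractional $w$ with deleted mass at most $\beta$ satisfies this for all $M$. This is (i).

For (ii), put $u=\beta^{-1/2}$ and $y=\langle v,Y_n\rangle$. Use $|y|\le u+(|y|-u)_+$, the bound $\mathbb E(|y|-u)_+\le1/u$, and Lemma 1. ∎

## B Proof of Theorem 1

**Overview of the proof.** Lemma 3 locates the $\mu_k$ within $C(1+q)$. Lemmas 4–6 produce weights that isolate each class. Lemma 7 estimates linear functionals within $C\varepsilon$ and whole vectors within $C\sqrt\alpha$. Lemmas 8 and 9 reduce the vector error to $C\varepsilon$.

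**Lemma 3.** *Under Assumptions 1 and 2 alone, w.h.p. $|\mathcal C|\le K$, each center is within $3R$ of some $\mu_k$, and each $\mu_k$ is within $7R$ of a center.*

**Proof of Lemma 3.** Apply Lemma 2(i) with $\beta=g_0/12$ and $\gamma=1$. Let $G$ consist of the inliers of weight at least $1/2$. Then $|\mathcal I\setminus G|\le g_0N/6$ and $\mathbb M_GY_n^{\otimes2}\preceq\sigma^2I$.

Now let $w$ denote the filter weights, and put $m_k=\mathbb M_{G\cap\mathcal I_k}w_n$. Since $\mu_k=X_n-Y_n$ on $\mathcal I_k$,
$$
m_k\mu_k^{\otimes2}\preceq2A_w+2\sigma^2I.\tag{6}
$$
In a filtering round, let $M=\sum_{j\le r_0}u_j^{\otimes2}/d_j$, so that $\operatorname{tr}M\le\sigma^{-2}$. Conjugating (6) by $M^{1/2}$ and taking operator norms gives $m_k\mu_k^\top M\mu_k\le4$. Hence $\mathbb M_Gw_ng_n\le2+8K$, whereas $\mathbb Mw_ng_n=r_0$. Over all rounds, $G$ therefore loses mass at most $10K/r_0\le\pi_{low}/4$. Thus $m_k\ge\pi_{low}/2$ at termination.

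By (6), $\|P_{W^\perp}\mu_k\|\le C\sigma$. Since $\dim W<r_0$, we get $\mathbb M_G\|P_WX_n-\mu_{(n)}\|^2\le C\sigma^2$. Call an inlier *typical* if $\|P_WX_n-\mu_{(n)}\|\le R$. For $R/\sigma$ large, at most $g_0N/3$ inliers are not typical.

Every typical point is then kept. Every kept point has a typical point within $2R$, because $\pi_{low}-g_0/3>\eta+g_0/3$. So kept points lie within $3R$ of a mean, and a subset with mutual distances above $6R$ has at most $K$ elements. Maximality gives the bound $7R$. Projection onto $\mathcal B$ does not increase distances to the means. ∎

From now on $\alpha\le c_0$, so $R\le C$ and $\|P\mu_k\|\le C$. The constant $c_0$ is chosen last.

**Lemma 4.** *For a given colour, w.h.p. (3) is feasible. Moreover, every solution satisfies, for all $|\omega_n|\le1$,*
$$
\|\mathbb M\omega_nw_n(X_n-c_n)-\mathbb M_{\mathcal I}\omega_n(X_n-c_n)\|\le C\sqrt\alpha .
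$$

**Proof of Lemma 4.** The center $c_n$ is also nearest to $P_{W_0}X_n$. Comparing it with a center within $7R$ of $\mu_{(n)}$ gives
$$
\|c_n-\mu_{(n)}\|\le21R+2\|P_{W_0}Y_n\|.\tag{7}
$$
Take the weights of Lemma 2(i) with $\beta=\alpha$ and $\gamma=1$, extended by zero to $\mathcal O$. By (7) and $\dim W_0\le K$, they satisfy (3).

For any solution and any unit direction, the outliers contribute at most $C\sqrt\eta$, by Cauchy–Schwarz. The deleted inlier mass contributes at most $C\sqrt\alpha$. This follows from (7) and Lemma 2(ii) with $\beta=2\alpha$, applied to that direction and to an orthonormal basis of $W_0$. ∎

**Lemma 5.** *W.h.p. the numbers $z_k=\mathbb E_k\chi_v|_{v=v_0}$ satisfy $|z_k-z_l|\ge c$ for $k\ne l$.*

**Proof of Lemma 5.** Until $\gamma$ is fixed, constants written $C$ do not depend on it. W.h.p. $\|\mathbb M_{\mathcal I}Y_n\|\le Cq$, so Lemma 4 gives $\|\hat d-\bar\mu-\mathbb M_{\mathcal O}c_n\|\le C\sqrt\alpha$. Since $c_n\in\mathcal B$, this shows $\bar\Sigma\in\mathcal D$. For $v\in\mathcal U$ we have $v_h^2/\sqrt a\le|v_h|$, and therefore
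$$
|v^\top(D-\bar\Sigma)v|\le C\sqrt\alpha\le\gamma\qquad(D\in\mathcal D).\tag{8}
$$

*Feasibility of (4).* Take the weights of Lemma 2(i) with $\beta=\gamma^2/2$, extended by zero. Take $D=\bar\Sigma$ and $\Gamma=(1+1/\gamma)\sum_k\pi_k(P\mu_k)^{\otimes2}$. For small $c_0$, (4) follows from
$$
(y+x)^{\otimes2}\preceq(1+\gamma)y^{\otimes2}+(1+1/\gamma)x^{\otimes2}.
$$

*The means are close to $W_1$.* Take any solution of (4), any $v\in\mathcal U\cap W_1^\perp$, and put $y_n=\langle v,X_n\rangle$. By (4) and (8),
$$
\mathbb M_{\mathcal I}w_n'y_n^2\le v^\top\bar\Sigma v+6\gamma .
$$
Under the law of class $k$, the variable $\langle v,X\rangle$ has mean bounded by $\|P\mu_k\|\le C$. Its variance is at most one, and its fourth cumulant is at most $\sum_hv_h^4/a\le1$. Its fourth moment is therefore at most $C$. Now use $\min(y^2,1/\gamma)\ge y^2-\gamma y^4$, and apply Lemma 1 in each class with $b=\langle v,\mu_k\rangle$. Uniformly in $v$,
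$$
\mathbb M_{\mathcal I}w_n'y_n^2\ge\mathbb M_{\mathcal I}\min(y_n^2,1/\gamma)-\gamma\ge v^\top\bar\Sigma v+\sum_k\pi_k\langle v,\mu_k\rangle^2-C\gamma-Cq/\sqrt\gamma .
$$
For small $c_0$, the last two displays and norm duality give
$$
\min_{x\in W_1}\|\mu_k-x\|_*=\max_{v\in\mathcal U\cap W_1^\perp}\langle v,\mu_k\rangle\le C_1\sqrt\gamma .
$$

*Separation.* Let $e=\mu_k-\mu_l$. Then $e/\max(1,\|e\|)\in\mathcal U$, so Assumption 3 gives $\|e\|_*\ge\Delta_0$ for a constant $\Delta_0>0$. Fix $\gamma\le1$ with $C_1\sqrt\gamma\le\Delta_0/12$. Some $x\in W_1$ has $\|e-x\|_*\le\Delta_0/6$, and some $v_j$ has $\langle v_j,x\rangle\ge\|x\|_*/2$. Hence $\langle v_j,e\rangle\ge\Delta_0/4$.

Given the other coefficients, $\langle v_0,e\rangle$ is uniform on an interval of length at least $\Delta_0/(4m_0)$. It lies within $u$ of $2\pi\mathbb Z$ with probability $O(u)$. The claim follows from (2). ∎

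Apart from the independent draw of the $t_j$, the events used in Lemmas 3–5 concern the inliers only. These lemmas therefore hold without Assumption 4. For the rest of this section, we use that assumption and condition on the outliers.

**Lemma 6.** *W.h.p., after relabelling, $|\omega_{nk}|\le C$ and $|\mathbb M_{\mathcal I_l}\omega_{nk}-\mathbf 1\{k=l\}|\le C\xi$ for all $n,k,l$.*

**Proof of Lemma 6.** The direction $v_0$ is independent of the nonzero colours of the inliers. By Chebyshev's inequality, w.h.p.
$$
\mathbb M_{\mathcal I_l}M_{nj}=\pi_lz_l^j+O(N^{-1/2}).\tag{9}
$$
Since $|M_{nj}|=1$, it follows that $\hat m_j=\sum_l\pi_lz_l^j+O(\xi)$.

The exact Hankel matrix has entries bounded by one. Its determinant has modulus $\prod_l\pi_l\prod_{k<l}|z_k-z_l|^2\ge c$. The exact system is solved by the coefficients of $\prod_l(z-z_l)$, so the computed coefficients are within $C\xi$ of these. By Lemma 5 and Rouché's theorem, $|\hat z_k-z_k|\le C\xi$ after relabelling.

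Consequently $|\ell_{kj}|\le C$ and $\sum_j\ell_{kj}z_l^j=\mathbf 1\{k=l\}+O(\xi)$. The denominator of $\omega_{nk}$ is $\pi_k+O(\xi)$, and (9) finishes the proof. ∎

We now also condition on the $\omega_{nk}$, which are independent of the last colour of the inliers.

**Lemma 7.** *W.h.p. $\sup_{\|v\|\le1}|\psi_k(v)-\langle v,\mu_k\rangle|\le C\varepsilon$ and $\|\tilde\mu_k-\mu_k\|\le C\sqrt\alpha$.*

**Proof of Lemma 7.** In class $l$, we have $\chi_u(X_n)=e^{i\langle\check u,\mu_l\rangle}e^{i\langle\check u,Y_n\rangle}$, where $\check u_h=\sqrt a\arcsin(u_h/\sqrt a)$ and $\|\check u\|\le2\|u\|$. Apply Lemma 1 to $\omega_{nk}\cos$ and $\omega_{nk}\sin$ in each class. Together with Lemma 6, this gives
$$
\sup_{u\in\mathcal U,\ \|u\|\le\theta}|\Phi_k(u)-\mathbb E_k\chi_u|\le C(\xi+\theta q).
$$
Note that $\theta v'\in\mathcal U$. By (2), $\Phi_k(j\theta v'/j_0)$ has an argument $j\theta\langle v',\mu_k\rangle/j_0+\epsilon_j$ with $|\epsilon_j|\le C(\xi+\theta q)\le1$. Since $\|\mu_k\|\le j_0$, successive arguments differ by at most $3<\pi$. The sum in Step B therefore telescopes, and
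$$
|\psi_k(v)-\langle v',\mu_k\rangle|\le C(\xi/\theta+q)\le C\varepsilon .
$$
The last inequality uses $\eta/\theta=\min(\eta/s,\sqrt\eta)$ and $s^2H\ge c$.

If $\theta=s$, then $v'=v$. Otherwise $\theta=\sqrt\eta\le\varepsilon$, and
$$
|\langle v-v',\mu_k\rangle|\le\sqrt a\sum_{|v_h|>\sqrt a/\theta}|v_h|\le\theta .
$$
This proves the first claim. As $\varepsilon\le2\sqrt\alpha$, it also controls the $W_0$ component in Step C.

For the other component, $Pc_n=0$, so Lemmas 4 and 6 give
$$
\|P\mathbb M\omega_{nk}w_nX_n-P\mu_k\|\le C\sqrt\alpha+C\xi+\|\mathbb M_{\mathcal I}\omega_{nk}Y_n\|.
$$
The last term has second moment at most $Cq^2$. ∎

It remains to treat $q^2<\eta<s^2$, in which case $\varrho=s\varepsilon$. By Poisson splitting, the $Z_{nh}$ of class $k$ are independent $\mathrm{Bin}(m,p_{kh})$ variables, with $p_{kh}=1-e^{-\sqrt a\mu_{kh}/m}$. Thus $\mathbb E_kU_n=F(\mu_k)$. Since $s^2/3\le a/m\le s^2$, we have $p_{kh}\le s^2$ and
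$$
s/5\le F'\le s,\qquad|F''|\le s\qquad\text{on }[0,\sqrt a].\tag{10}
$$
Put $Y_n'=U_n-F(\mu_{(n)})$.

**Lemma 8.** *The following hold w.h.p.*

*(i) $\|\mathbb M_{\mathcal I}(Y_n')^{\otimes2}-\hat D\|\le C\varrho$, and $\|\mathbb M_{\mathcal I_k}Y_n'\|+\|\mathbb M_{\mathcal I}\omega_{nk}Y_n'\|\le Csq$.*

*(ii) $\mathbb M_{\mathcal I}(\langle v,Y_n'\rangle^2-s/q)_+\le C\varrho$ for all $\|v\|\le1$.*

*(iii) $\mathbb M_{\mathcal I}(\|AY_n'\|^2-16r)_+\le Crq^2$ for all $A\in\mathbb R^{r\times H}$ with $\|A\|\le1$.*

**Proof of Lemma 8.** Let $y=\langle v,Y_n'\rangle$ with $\|v\|\le1$. A centered Bernoulli($p$) variable has log-moment generating function at most $\min\{x^2/8,\ p(e^x-1-x)\}$. Hence
$$
0\le\log\mathbb Ee^{ty}\le\min\{t^2/8,\ s^2t^2e^{|t|}/2\}.
$$
Use $e^x-1\le xe^x$ and average over a standard normal $t$. This gives $\mathbb Ee^{y^2/2}\le1+Cs^2$, so $\mathbb Ey^{2j}\le Cs^22^jj!$ for $j\ge1$.

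By Bernstein's inequality, if $0\le f(y)\le4y^2$, then $\mathbb M_{\mathcal I}f(y_n)$ deviates from its mean by at most $C(s\sqrt{x/N}+x/N)$ with probability $1-2e^{-x}$. For $x=CH$, this deviation is at most $Csq$, because $q<s$.

(i) Let $\Sigma'=\sum_k\pi_k\operatorname{diag}(p_{kh}(1-p_{kh}))$. A union bound over a $1/4$-net gives $\|\mathbb M_{\mathcal I}(Y_n')^{\otimes2}-\Sigma'\|\le Csq$. The summands of $\hat D$ have diagonal entries in $[0,1]$. For inliers, these have mean $p_{kh}(1-p_{kh})$ and variance at most $s^2$. So the inlier part of $\hat D$ is w.h.p. within $Csq$ of $\Sigma'$ in Frobenius norm. The outlier part has operator norm at most $\eta$. The two vector bounds follow from second moments.

For (ii) and (iii), the left sides are convex in $v$ and in $A$. A unit ball in dimension $n_0$ lies in the convex hull of at most $5^{n_0}$ points of norm at most two, namely twice a $1/2$-net. It suffices to treat those points.

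(ii) For $\|v\|\le2$, each summand has mean at most $(q/s)\mathbb E\langle v,Y_n'\rangle^4\le Csq$. Apply the Bernstein bound.

(iii) For $\|A\|\le2$, averaging over a standard normal vector in $\mathbb R^r$ gives $\mathbb Ee^{\|AY_n'\|^2/8}\le(4/3)^{r/2}\le e^r$. Therefore
$$
\mathbb E\exp\{(\|AY_n'\|^2-16r)_+/8\}\le1+e^{-r}\le1+1/N .
$$
The sum of the positive parts exceeds $8x$ with probability at most $e^{1-x}$. Take $x=CrH$. ∎

**Lemma 9.** *If $q^2<\eta<s^2$, then w.h.p. $\|\hat\mu_k-\mu_k\|\le C\varepsilon$.*

**Proof of Lemma 9.** Lemma 7 and (10) give $\|\Pi F(\mu_k)\|\le Cs\sqrt\eta$. Expanding the square and using Lemma 8(i),
$$
\|\Pi(\mathbb M_{\mathcal I}U_n^{\otimes2}-\hat D)\Pi\|\le C_3\varrho.\tag{11}
$$
Take $C_2=C_3+34$.

In any filtering round, the range of $Q$ lies in that of $\Pi$. Since $w_n\le1$, (11) forces $\mathbb M_{\mathcal O}w_n\|QU_n\|^2\ge34r\varrho$. Hence $\mathbb M_{\mathcal O}w_ng_n\ge r\varrho$. For inliers, $\|QU_n\|^2\le2\|QY_n'\|^2+1$, so Lemma 8(iii) gives $\mathbb M_{\mathcal I}g_n\le Crq^2$. The outliers can lose total mass at most $\eta\le\varrho$. Therefore, at termination,
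$$
\mathbb M_{\mathcal I}(1-w_n)\le Cq^2 .
$$

Let $v\perp W_2$ be a unit vector. Lemma 8(ii) yields
$$
\mathbb M_{\mathcal I}(1-w_n)\langle v,U_n\rangle^2\le Cq^2(s/q)+C\varrho+Cs^2\eta\le C\varrho .
$$
Combining this with (11) and the stopping rule gives $\mathbb M_{\mathcal O}w_n\langle v,U_n\rangle^2\le C\varrho$. By Cauchy–Schwarz,
$$
|\langle v,\mathbb M\omega_{nk}w_nU_n-\mathbb M_{\mathcal I}\omega_{nk}U_n\rangle|\le C\sqrt{\eta\varrho}+Cq\sqrt\varrho\le C\varrho .
$$
By Lemmas 6 and 8(i),
$$
|\langle v,\mathbb M_{\mathcal I}\omega_{nk}U_n-F(\mu_k)\rangle|\le C(\xi s\sqrt\eta+sq)\le C\varrho .
$$
So the error on $W_2^\perp$ is at most $C\varrho$.

For $\|v\|\le1$, Taylor's formula, (10) and Lemma 7 give
$$
|b_k(v)-\langle v,F(\mu_k)\rangle|\le Cs\varepsilon+s\|\tilde\mu_k-\mu_k\|^2\le C\varrho .
$$
The net property then implies $\|x_k-P_{W_2}F(\mu_k)\|\le C\varrho$. Finally, $F^{-1}$ is $5/s$-Lipschitz, and $\varrho/s=\varepsilon$. ∎

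**Proof of Theorem 1.** If $\alpha>c_0$, then $\varepsilon\ge q+\eta\ge c(1+q)$, and Lemma 3 gives error $C\varepsilon$ for the means. Suppose $\alpha\le c_0$. If $\eta\le q^2$ or $\eta\ge s^2$, then $\sqrt\alpha\le2\varepsilon$, and Lemma 7 gives the same bound. Lemma 9 covers the remaining case.

By Proposition 1, the error for the intensities is at most $C\varepsilon/\sqrt L$. It is also at most $C$, because $\mathcal B$ has diameter at most $C\sqrt L$. Since $1/s\asymp\sqrt{1+H/L}$, the error is at most $C\mathcal R$.

For the running time, only the two nets need comment. As $\dim W_2\le K+r$, a scaled integer lattice gives a net of size $e^{O(K+r)}$, which is polynomial in $N$. For $W_1$, successively subtract best $\|\cdot\|_*$-approximations and normalize. These convex programs produce a basis of unit vectors, each at distance one from the span of its predecessors. Unit vectors have coordinates bounded by $2^{\dim W_1}$ in this basis. A grid of bounded size therefore yields the net. ∎

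## C Proof of Theorem 2 and Corollary 1

**Proof of Theorem 2.** Take $\lambda_k^*=\tau+4(k-1)d$ for $k\ge2$, and $\lambda_1^*=\tau+f$ with $f\in V_H$ and $0\le f\le d$. Assumptions 2 and 3 hold. If the Hausdorff error is below $d$, the element of $\hat\Lambda$ nearest to $\tau$ is within that error of $\lambda_1^*$. It therefore suffices to bound the error of estimating $f$.

Let $\mathbb P_f$ be the law of one class-1 stream. The Poisson likelihood formula and a superposition coupling give
$$
\mathrm{KL}(\mathbb P_f,\mathbb P_{f'})\le L\|f-f'\|^2/\tau,\qquad\mathrm{TV}(\mathbb P_0,\mathbb P_f)\le L\int f.\tag{12}
$$

*Sampling term.* Use no outliers. Let $f=t\sum_h\sigma_h\kappa_h$, with $\sigma$ uniform on $\{0,1\}^H$ and $t=c\min\{1,\sqrt{H/(NL)}\}$. By (12) and Pinsker's inequality, flipping one bit changes the law of the data by at most $1/2$ in total variation. By Assouad's lemma, any estimator misses $H/4$ bits on average. So it misses at least $H/8$ bits with probability at least $1/7$. Rounding an estimate of $f$ to the nearest hypothesis and using the Gram bound gives error at least $ct$ with that probability.

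*Contamination term.* We use the two-point argument of Chen, Gao and Ren (2018). Suppose $0<u:=\mathrm{TV}(\mathbb P_0,\mathbb P_f)\le\eta/4$. The probability measure $(\mathbb P_0\vee\mathbb P_f)/(1+u)$ is a contamination, at rate $u/(1+u)$, of each of the two laws. Give classes $2,\dots,K$ size $\lceil\pi_{low}N\rceil$, and draw all remaining streams from this measure.

Under one of the two descriptions, the error is at least $\|f\|/2$ with probability at least $1/2$. By Markov's inequality, there are more than $\eta N$ outliers with probability at most $1/4$. Conditioning on the indices and values of the outliers gives an admissible instance with failure probability at least $1/4$.

By (12), both of the following choices qualify when $c$ is small:
$$
f=c\,\eta/\sqrt L,\qquad f=c\min(1,\eta H/L)\sum_{h\le\max(1,\lfloor\eta H/L\rfloor)}\kappa_h .
$$
Their norms are of order $\eta/\sqrt L$ and $\min\{\eta\sqrt H/L,\sqrt{\eta/L}\}$. The largest of the three lower bounds is at least $c\mathcal R$.

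*Break-down.* If $\eta N\ge\lceil\pi_{low}N\rceil$, take two blocks of $\lceil\pi_{low}N\rceil$ streams, with intensities $\tau$ and $\tau+d$. Assign the other streams to classes $2,\dots,K$. Either block can be class 1 while the other consists of outliers. In one of the two cases, the error is at least $d/2$ with probability at least $1/2$. ∎

**Proof of Corollary 1.** We use the spline inequalities $\|\lambda-P_H\lambda\|\le CH^{-\nu}\|\lambda^{(\nu)}\|$, and $\|f^{(\nu)}\|\le CH^\nu\|f\|$ for $f\in V_H$ (Schumaker, 2007). Let
$$
H_1=(NL)^{1/(2\nu+1)},\qquad H_2=(L/\eta)^{2/(2\nu+1)},
$$
and take $H\asymp\min(H_1,H_2)$. Then $\mathcal R\le C(H^{-\nu}+\eta/\sqrt L)$, which is the claimed rate.

If the bias bound $CH^{-\nu}$ is at most $\Delta/(4\sqrt L)$, apply Theorem 1 with $\Delta/2$. Otherwise $L^{-1/2}\le CH^{-\nu}$, and Step I alone attains the rate by Lemma 3.

For the lower bound, use the hypercube with $H\asymp H_1$, the constant perturbation, and the second perturbation with $H\asymp H_2$. The nonconstant perturbations satisfy $\|f\|\le cH^{-\nu}$ with $c$ as small as we wish. They therefore lie in the smoothness class. ∎

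## D Proof of Theorem 3

Constants may now depend on $H,\Omega_B,\tau$ and $C_{gap}$.

*The parameter set.* Compare $B_k^*$ with $B_k^*+t\mathbf 1$ and let $t\downarrow0$. Optimality and monotone convergence give $\int\lambda_k^*/\lambda_{B_k^*}\le1$. The function $\lambda_{B_k^*}$ is periodic and Lipschitz with constant $A=H\Omega_B$. If its minimum is $u$, then $\int_0^1(u+At)^{-1}dt\le1/\tau$. Hence $u\ge\tau':=A/(e^{A/\tau}-1)$, and every $B_k^*$ lies in
$$
\Theta=\{b\ge0:\ \|b\|_1\le\Omega_B,\ \lambda_b\ge\tau'\}.
$$

On $\Theta$, the matrix $-\nabla^2\mathcal L_k=\int\kappa\kappa^\top\lambda_k^*/\lambda_b^2$ has eigenvalues between known positive constants $m_-<m_+$. Take $\mathrm{lr}=1/m_+$. The exact projected gradient map fixes $B_k^*$ and contracts by $\rho=1-m_-/m_+$.

Now $\partial_h\mathcal L_k(b)=\int(\kappa_h/\lambda_b)\lambda_k^*-1/H$, and each $\kappa_h/\lambda_b$ lies in a fixed multiple of
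$$
\mathcal F=\{f:\|f\|_\infty+\|f'\|_\infty\le1/2\}.
$$
We obtain $\hat G_k$ by substituting an estimate of the integral. It is enough to construct $\Psi_k$ such that, w.h.p.,
$$
\sup_{f\in\mathcal F}\Big|\Psi_k(f)-\int f\lambda_k^*\Big|\le C\xi/\sqrt L.\tag{13}
$$

*Separation.* Let $f=\log(\lambda_{B_k^*}/\lambda_{B_l^*})$. Adding the gap conditions for $(k,l)$ and $(l,k)$ gives $\int(\lambda_k^*-\lambda_l^*)f>2C_{gap}$. Since $f$ is bounded and Lipschitz, it is uniformly within $C/H'$ of a spline in $V_{H'}$. For a large constant $H'$, we conclude that $\|P_{H'}(\lambda_k^*-\lambda_l^*)\|\ge c$. We run the algorithm with $H'$ basis functions, so that $q\asymp N^{-1/2}$. Recall that Lemmas 3–5 allow dependent outliers.

Let $S_n'$ be the last colour of $S_n$. For inliers, let $\mathcal Y_n(t)$ be its centered counting function on $[0,1]$. Use the Hilbert norm $|\mathcal Y|^2=\mathcal Y(1)^2+\int\mathcal Y^2$. Then $\mathbb E|\mathcal Y_n|^2\le CL$, and integration by parts gives
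$$
\Big|\int\phi\,d\mathcal Y_n\Big|\le(\|\phi\|_\infty+\|\phi'\|_\infty)\,|\mathcal Y_n|.\tag{14}
$$

*Case $\alpha\le c_0$.* Put $\chi_f(S_n')=\exp\{i\sum_{t\in S_n'}\arcsin(f(t)/\sqrt L)\}$. As in (2), $\mathbb E_k\chi_f$ has modulus at least $e^{-\Omega}$ and phase $(\sqrt L/J)\int f\lambda_k^*$.

Write $M_{nj}(v)$ for the statistic of Step A with direction $v$. Within a class, $M_{nj}(v)\chi_f(S_n')$ is a non-random unit factor times $e^{i\ell}$, where $\ell$ is a linear functional of
$$
(Y_n^{(1)},\dots,Y_n^{(j)},\mathcal Y_n/\sqrt L).
$$
By (14), this functional has bounded norm, and the vector has bounded second moment. Lemma 1 gives w.h.p., uniformly in $v\in\mathcal U$ and $f\in\mathcal F$,
$$
\mathbb M_{\mathcal I_l}M_{nj}(v)\chi_f(S_n')=\pi_l(\mathbb E_l\chi_v)^j\,\mathbb E_l\chi_f+O(N^{-1/2}).
$$

Taking $f=0$ proves (9), and hence Lemma 6, without Assumption 4. Each $\omega_{nk}$ is a linear combination of the $M_{nj}(\pm v_0)$, with bounded coefficients that do not depend on $n$. Therefore, uniformly in $f$,
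$$
\mathbb M\omega_{nk}\chi_f(S_n')=\mathbb E_k\chi_f+O(\xi).
$$
Sum the phase increments along $tf$, $t\in[0,1]$, in $\lceil\Omega\sqrt L\rceil$ equal steps, as in Lemma 7. Multiplying by $J/\sqrt L$ gives an estimate $\Psi_k(f)$ that satisfies (13).

*Case $\alpha>c_0$.* Here $\xi\ge c$. If $L$ is below a fixed constant, $\Psi_k=0$ satisfies (13). Otherwise $\|\mu_k-\mu_l\|\ge c\sqrt L>20R$. Lemma 3 then gives exactly $K$ centers, one within $3R$ of each mean.

Let $\hat{\mathcal I}_k$ consist of the streams with $P_WX_n^{(0)}$ within $4R$ of the $k$th center. This set contains all typical inliers of class $k$, of which there are at least $(\pi_{low}-g_0/3)N$. It contains at most $(\eta+g_0/3)N$ other streams. By Markov's inequality, w.h.p. all but $g_0N/12$ inliers have $|\mathcal Y_n|\le C\sqrt L$. Since $\pi_{low}-\eta\ge g_0$, the class-$k$ inliers with this property form a strict majority of $\hat{\mathcal I}_k$.

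Let $\Psi_k(f)$ be the median of $(J/L)\sum_{t\in S_n'}f(t)$ over $n\in\hat{\mathcal I}_k$. By (14), its error is at most $C/\sqrt L$, uniformly in $f$. This proves (13) and the theorem. ∎
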